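\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Lhat}{\hat{\mathsf{L}}}
\newcommand{\Hnn}{\mathcal{H}_{\mathtt{nn}}}

\begin{document}

\title{A short proof of the oracle inequality for\\ classification induced neural density estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
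A conditional density can be estimated by training a ReLU network to separate observed responses from uniform noise. Dai, Fan, Gu and Mukherjee (2025) give an oracle inequality for this estimator, using pseudo-dimension bounds, local Rademacher complexities and a uniform concentration inequality. We give a short proof that needs none of these. Its probabilistic part rests on Markov's inequality and the fact that a product $\prod_i(1+\varepsilon_i a_i)$ has mean one over independent random signs. The only outside estimate is Warren's bound on the sign patterns of polynomials. The proof has explicit constants. It yields the stated stochastic error $(NL)^2\log(n)/n$ for width $N$ and depth $L$, whereas the route through the pseudo-dimension loses a second logarithm.
\end{abstract}

\section{Introduction}

Density estimation reduces to classification: the optimal log-odds for telling data from uniform noise on the unit cube is the log-density. This is the principle of noise-contrastive estimation \citep{GH12}. \citet{DFGM25} apply it to conditional densities with deep ReLU networks, under the name CINDES. Their main theorem, titled ``Explicit density estimator'' in their Section~3, bounds the squared $L_2$ error by an approximation error plus a stochastic error of order $\{(NL)^2\log n+t\}/n$, with probability at least $1-2e^{-t}$. Their rates for structured densities and their analysis of a diffusion sampler both start from this bound. Related results for density ratios are in \citet{ZSLH26}.

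The difficulty is to get a rate of order $1/n$ over a class with unbounded weights, which need not have a finite net in the supremum norm. Existing arguments for such rates are mostly of two kinds: (i) \textit{localization} and (ii) \textit{direct symmetrization}. Localization applies a concentration inequality for suprema on small balls and then solves for a critical radius \citep{BBM05,Kol06}. \citet{DFGM25} take this route, through two lemmas of \citet{GFBF24} and the pseudo-dimension bound of \citet{BHLM19}. Direct symmetrization introduces a ghost sample and swaps it at random with the data \citep{VC71}. Fast rates are obtained in this way by \citet{LBW96} and \citet[Theorem~11.4]{GKKW02}, and through offset processes by \citet{LRS15}, \citet{ZH16} and \citet{KRV22}. A recent instance is the uniform Bernstein inequality of \citet[Lemma~21]{LHJ26}.

The second kind is the more elementary, and is the closest to our argument. It symmetrizes a \emph{sum}. Averaging over the swaps then produces a sample-dependent quadratic term, which must be compared with its population counterpart or absorbed by an offset. We symmetrize a \emph{product}, for which no such term arises.

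\subsection{Our contribution}

Suppose that the functions in a class $\cH$ take values in $[1/2,3/2]$ and have at most $K$ distinct restrictions to any $2n$ points. Our proof is built on the inequality
\begin{equation}\label{eq:product}
\E\sup_{h\in\cH}\prod_{i=1}^n\bigl\{1+h(Z_i)-Ph\bigr\}\le K,
\qquad Z_1,\dots,Z_n\overset{\mathrm{i.i.d.}}{\sim}P,
\end{equation}
which takes a few lines to prove. We let $h$ be a small power of the likelihood ratio between a candidate network and a fixed comparator. The fitted network has $\prod_i h(Z_i)\ge1$, and \eqref{eq:product} then forces $1-Ph\lesssim(\log K+t)/n$ with high probability. A Taylor expansion turns this into the oracle inequality. The gains are as follows.

\begin{enumerate}
\item One application of Markov's inequality handles the real responses, the synthetic responses and the comparator together. There is no chaining, contraction, peeling or Bernstein inequality, and no empirical second moment to control.
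\item The number $K$ is counted directly after rounding the network output. This gives the single factor $\log n$ in the statement of the theorem (Remark~\ref{rem:log}).
\item The failure probability is $e^{-t}$, the constants are explicit, and the covariates need not be bounded.
\end{enumerate}

Several ingredients are borrowed. Products like those in \eqref{eq:product} are the wealth processes used in inference by betting \citep{WR24}. Exponentiated loss differences are standard in fast-rate analysis \citep{Zha06,MW14,vEGMRW15}; the last of these treats VC-type classes by adding a localization step. The Taylor expansion of the logistic loss also appears in \citet{DFGM25}. The layer-by-layer count is that of \citet{BMM98} and \citet{BHLM19}, and \citet[proof of Theorem~4.7]{Yang24} uses it with several output thresholds, as we do. Our contribution is the multiplicative symmetrization \eqref{eq:product}, which we have not seen in this form, and the resulting proof.

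\medskip
\noindent\textbf{Organization.} Section~\ref{sec:method} describes the estimator and Section~\ref{sec:theory} states the theorem. Appendix~\ref{sec:proofs} contains the complete proof.

\medskip
\noindent\textbf{Notation.} We write $Ph=\int h\,dP$, and $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. Every function class below is indexed by a Euclidean parameter and is jointly Borel in the parameter and the argument. Suprema over such classes are measurable on the completed probability space, where we work throughout.

\section{Explicit Density Estimation}\label{sec:method}

This section recalls the model, the network class and the estimator of \citet{DFGM25}.

\subsection{Setup}

The data $(X_1,Y_1),\dots,(X_n,Y_n)$ are i.i.d.\ in $\R^{d_x}\times\cY$, where $\cY=[0,1]^{d_y}$. The covariate has law $\mu_{0,x}$ and the response has conditional density $p_0(y|x)$. The case $d_x=0$ is unconditional density estimation. Put $d=d_x+d_y$ and
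\[
\|f\|_2^2=\iint f(y,x)^2\,dy\,\mu_{0,x}(dx),
\]
where integrals in $y$ are always over $\cY$.

\subsection{Background}

\begin{definition}[Deep ReLU network class]
Let $\rho(v)=\max\{v,0\}$, acting coordinatewise, and let $T_Rv=\max\{-R,\min\{v,R\}\}$ for $R>0$. The class $\Hnn(d,L,N,R)$ consists of the functions
\[
T_R\circ A_{L+1}\circ\rho\circ A_L\circ\cdots\circ\rho\circ A_1,
\]
where $A_1:\R^d\to\R^N$, $A_2,\dots,A_L:\R^N\to\R^N$ and $A_{L+1}:\R^N\to\R$ are arbitrary affine maps.
\end{definition}

The number of weights and biases is
\begin{equation}\label{eq:W}
W=(d+1)N+(L-1)N(N+1)+N+1\le dN+3N^2L.
\end{equation}

\subsection{The Method}

Draw $\tilde Y_1,\dots,\tilde Y_n$ i.i.d.\ uniformly on $\cY$, independently of the data. The triples $Z_i=(X_i,Y_i,\tilde Y_i)$ are i.i.d., and we call their law $P$. The logistic loss and its empirical mean are
\[
\ell_g(x,y,\tilde y)=\log\bigl(1+e^{-g(y,x)}\bigr)+\log\bigl(1+e^{g(\tilde y,x)}\bigr),
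\qquad
\Lhat(g)=\frac1n\sum_{i=1}^n\ell_g(Z_i).
\]
Given a class $\cG$, the estimator is
\begin{equation}\label{eq:estimator}
\hat p(y|x)=e^{\hat g(y,x)},\qquad\text{where }\hat g\in\cG\text{ and }\Lhat(\hat g)\le\inf_{g\in\cG}\Lhat(g)+\frac1n.
\end{equation}
This includes every exact minimizer. The slack $1/n$ covers the case where the infimum is not attained.

\section{Theory}\label{sec:theory}

We use the two conditions of \citet{DFGM25}, omitting their bound on the covariates.

\begin{condition}[Bounded density]\label{cond:density}
For $\mu_{0,x}$-almost every $x$, we have $1/c_1\le p_0(y|x)\le c_1$ for all $y\in\cY$.
\end{condition}

\begin{condition}[Truncation level]\label{cond:trunc}
The class is $\cG=\Hnn(d,L,N,R)$, where $\log c_1\le R\le\log c_2$.
\end{condition}

\begin{theorem}[Explicit density estimator]\label{thm:main}
Under Conditions~\ref{cond:density} and~\ref{cond:trunc}, for every $n\ge3$ and $t>0$, with probability at least $1-e^{-t}$,
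\begin{equation}\label{eq:main}
\|\hat p-p_0\|_2^2\le 6c_2^4\inf_{g\in\cG}\|g-\log p_0\|_2^2
+C_0c_2^5\,\frac{\{(NL)^2+dNL\}\log n+t}{n},
\end{equation}
where $C_0$ is a universal constant. In particular, with $C=C_0(d+1)c_2^5$,
\begin{equation}\label{eq:source}
\|\hat p-p_0\|_2^2\le C\left\{\inf_{g\in\cG}\|g-\log p_0\|_2^2+\frac{(NL)^2\log n+t}{n}\right\}=:\delta_{\rm stat}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:source} is the main theorem of \citet{DFGM25}, for all widths and depths, with a constant polynomial in $c_2$ as they require. Two remarks compare the details.

\begin{remark}[The logarithm]\label{rem:log}
The original proof bounds the pseudo-dimension by a multiple of $(NL)^2\log n$. The passage to a squared critical radius costs another factor $\log n$, so the estimates displayed there give $(NL)^2\log^2(n)/n$. A direct count incurs the logarithm only once.
\end{remark}

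\begin{remark}[The dimension]
The original proof absorbs $d$ into the constant when it counts parameters. Some dependence on $d$ is necessary. Take $d_y=1$, let $X$ be uniform on the standard basis of $\R^{2n}$, and let $p_0(y|x)=e^{|y-s^\top x|}/(e-1)$ with $s\in\{0,1\}^{2n}$. The conditions hold with $c_1=c_2=e$ and $(L,N,R)=(1,2,1)$, and the approximation error is zero. At least half of the basis vectors are absent from the sample. For a uniformly random $s$, the expected squared error of any estimator is therefore bounded below by a positive constant. If $C$ did not depend on $d$, integrating the tail bound \eqref{eq:source} would give $O(\log(n)/n)$.
\end{remark}

The theorem also controls other risks. Let $\hat p_{\rm norm}(y|x)=\hat p(y|x)/\int\hat p(y'|x)\,dy'$.

\begin{corollary}\label{cor:main}
On the event of Theorem~\ref{thm:main},
\[
\iint|\hat p-p_0|\,dy\,d\mu_{0,x}\le\sqrt{\delta_{\rm stat}}
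\qquad\text{and}\qquad
\iint p_0\log\frac{p_0}{\hat p_{\rm norm}}\,dy\,d\mu_{0,x}\le c_2\,\delta_{\rm stat}.
\]
\end{corollary}

\citet{DFGM25} also give an intermediate result in terms of local Rademacher complexity, and a separate theorem on their diffusion sampler. We neither use nor reprove these.

\begin{thebibliography}{99}\small

\bibitem[Anthony and Bartlett(1999)]{AB99}
Anthony, M. and Bartlett, P.~L. (1999). \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press.

\bibitem[Bartlett et~al.(2005)]{BBM05}
Bartlett, P.~L., Bousquet, O. and Mendelson, S. (2005). Local Rademacher complexities. \emph{Ann. Statist.} 33, 1497--1537.

\bibitem[Bartlett et~al.(2019)]{BHLM19}
Bartlett, P.~L., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} 20(63), 1--17.

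\bibitem[Bartlett et~al.(1998)]{BMM98}
Bartlett, P.~L., Maiorov, V. and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.} 10, 2159--2173.

\bibitem[Dai et~al.(2025)]{DFGM25}
Dai, D., Fan, J., Gu, Y. and Mukherjee, D. (2025). CINDES: Classification induced neural density estimator and simulator. arXiv:2510.00367.

\bibitem[Gu et~al.(2024)]{GFBF24}
Gu, Y., Fang, C., B\"uhlmann, P. and Fan, J. (2024). Causality pursuit from heterogeneous environments via neural adversarial invariance learning. arXiv:2405.04715.

\bibitem[Gutmann and Hyv\"arinen(2012)]{GH12}
Gutmann, M.~U. and Hyv\"arinen, A. (2012). Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. \emph{J. Mach. Learn. Res.} 13, 307--361.

\bibitem[Gy\"orfi et~al.(2002)]{GKKW02}
Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

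\bibitem[Kanade et~al.(2022)]{KRV22}
Kanade, V., Rebeschini, P. and Va\v{s}kevi\v{c}ius, T. (2022). Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.

\bibitem[Koltchinskii(2006)]{Kol06}
Koltchinskii, V. (2006). Local Rademacher complexities and oracle inequalities in risk minimization. \emph{Ann. Statist.} 34, 2593--2656.

\bibitem[Lee et~al.(1996)]{LBW96}
Lee, W.~S., Bartlett, P.~L. and Williamson, R.~C. (1996). Efficient agnostic learning of neural networks with bounded fan-in. \emph{IEEE Trans. Inform. Theory} 42, 2118--2132.

\bibitem[Li et~al.(2026)]{LHJ26}
Li, Y., Han, H. and Jun, K.-S. (2026). Sign betting for misspecified regression: Variance adaptivity and optimal approximation. arXiv:2610.20903.

\bibitem[Liang et~al.(2015)]{LRS15}
Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. In \emph{Conference on Learning Theory}.

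\bibitem[Mehta and Williamson(2014)]{MW14}
Mehta, N.~A. and Williamson, R.~C. (2014). From stochastic mixability to fast rates. arXiv:1406.3781.

\bibitem[van Erven et~al.(2015)]{vEGMRW15}
van Erven, T., Gr\"unwald, P.~D., Mehta, N.~A., Reid, M.~D. and Williamson, R.~C. (2015). Fast rates in statistical and online learning. \emph{J. Mach. Learn. Res.} 16, 1793--1861.

\bibitem[Vapnik and Chervonenkis(1971)]{VC71}
Vapnik, V.~N. and Chervonenkis, A.~Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.} 16, 264--280.

\bibitem[Warren(1968)]{War68}
Warren, H.~E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 167--178.

\bibitem[Waudby-Smith and Ramdas(2024)]{WR24}
Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. \emph{J. R. Stat. Soc. B} 86, 1--27.

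\bibitem[Yang(2024)]{Yang24}
Yang, Y. (2024). On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks. arXiv:2409.00901.

\bibitem[Zhang(2006)]{Zha06}
Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Ann. Statist.} 34, 2180--2210.

\bibitem[Zheng et~al.(2026)]{ZSLH26}
Zheng, S., Shen, G., Lin, Y. and Huang, J. (2026). Error analysis for deep ReLU feedforward density-ratio estimation with Bregman divergence. \emph{J. Mach. Learn. Res.} 27(15), 1--60.

\bibitem[Zhivotovskiy and Hanneke(2016)]{ZH16}
Zhivotovskiy, N. and Hanneke, S. (2016). Localization of VC classes: Beyond local Rademacher complexities. arXiv:1606.00922.

\end{thebibliography}

\appendix

\section{Proofs for the Explicit Density Estimator}\label{sec:proofs}

\subsection{A More General Result}

The network structure enters only through a count. For a function $g$ with values in $[-R,R]$, define its rounding
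\[
Qg=\frac Rn\left\lceil\frac{ng}{R}\right\rceil,
\qquad\text{so that}\qquad |Qg|\le R\quad\text{and}\quad|Qg-g|\le\frac Rn.
\]

\begin{condition}\label{cond:count}
The functions in $\cG$ take values in $[-R,R]$, where $R>0$ and $\log c_1\le R\le\log c_2$. The class $\{Qg:g\in\cG\}$ has at most $K$ distinct restrictions to any $4n$ points.
\end{condition}

\begin{theorem}\label{thm:general}
Under Conditions~\ref{cond:density} and~\ref{cond:count}, for every $t>0$, with probability at least $1-e^{-t}$ the estimator \eqref{eq:estimator} satisfies
\[
\|\hat p-p_0\|_2^2\le6c_2^4\inf_{g\in\cG}\|g-\log p_0\|_2^2+4118\,c_2^5\,\frac{\log K+t+1}{n}.
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

We use the bound of \citet{War68} in the form given by \citet[Theorem~8.3]{AB99} and \citet[Lemma~17]{BHLM19}.

\begin{lemma}[Sign patterns of polynomials]\label{lem:warren}
Let $q_1,\dots,q_m$ be real polynomials of degree at most $D$ in $W$ variables, where $D\ge1$ and $m\ge W$. As $\theta$ ranges over $\R^W$, the vector $(\mathbf 1\{q_j(\theta)>0\})_{j\le m}$ takes at most $2(2emD/W)^W$ values.
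\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\|\hat p-p_0\|_2^2\le c_2^2$, we may assume $NL\le n$. A family of at most $8n^2$ polynomials of degree at most $2n$ in $W$ variables has at most $2(32en^3)^W\le n^{8W}$ sign patterns. To see this, pad the family with zeros to size $8n^2W$, apply Lemma~\ref{lem:warren}, and use $64e<3^5\le n^5$.

Fix $4n$ inputs, and partition the parameter space $\R^W$ one layer at a time. Suppose that on each current cell the outputs of $A_k$ at these inputs are polynomials of degree at most $k$ in the parameters. This holds for $k=1$ with a single cell. If $k\le L$, split each cell into at most $n^{8W}$ pieces according to the signs of its $4nN$ polynomials. On each piece, every ReLU in layer $k$ returns either its polynomial or zero, so the outputs of $A_{k+1}$ are polynomials of degree at most $k+1$.

After $L$ rounds there are at most $n^{8WL}$ cells. On each of them, the untruncated output $u$ at each input is a polynomial of degree at most $L+1\le2n$. Since
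\[
QT_Ru=-R+\frac Rn\sum_{j=-n}^{n-1}\mathbf 1\{u-jR/n>0\},
\]
the $4n$ rounded outputs on a cell are determined by the signs of $8n^2$ polynomials. Hence Condition~\ref{cond:count} holds with $K=n^{8W(L+1)}$. By \eqref{eq:W},
\[
\log K+1\le17WL\log n\le51\{(NL)^2+dNL\}\log n,
\]
and Theorem~\ref{thm:general} gives \eqref{eq:main} with $C_0=51\cdot4118$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

Write $c=c_2$, $g_0=\log p_0$ and $\cE(g)=P(\ell_g-\ell_{g_0})$. Since $v\mapsto\log(1+e^{v})$ is $1$-Lipschitz,
\begin{equation}\label{eq:lip}
|\ell_g-\ell_f|(x,y,\tilde y)\le|g-f|(y,x)+|g-f|(\tilde y,x).
\end{equation}
We need one deterministic fact and one probabilistic fact, proved in Sections~\ref{sec:loss} and~\ref{sec:product}.

\begin{proposition}\label{prop:loss}
For all measurable $f,g$ with values in $[-R,R]$,
\[
\frac1{8c}\|g-g_0\|_2^2\le\cE(g)\le\frac c4\|g-g_0\|_2^2
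\qquad\text{and}\qquad
P(\ell_g-\ell_f)^2\le64c^2\{\cE(g)+\cE(f)\}.
\]
\end{proposition}

\begin{proposition}\label{prop:product}
Let $\cH$ be a class of functions into $[1/2,3/2]$ with at most $K$ distinct restrictions to any $2n$ points. Then \eqref{eq:product} holds. Moreover, with probability at least $1-e^{-t}$, every $h\in\cH$ with $\prod_{i=1}^nh(Z_i)\ge e^{-1}$ satisfies
\[
1-Ph\le2\eta,\qquad\text{where }\eta=\frac{\log K+t+1}{n}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix a nonrandom $f\in\cG$ with $\|f-g_0\|_2^2\le\inf_{g\in\cG}\|g-g_0\|_2^2+1/n$. For $|g|\le R$, put
\[
h_g=\exp\{\lambda(\ell_f-\ell_g)\},\qquad\lambda=\frac1{128c^2}.
\]
By \eqref{eq:lip}, the exponent is at most $4R\lambda\le1/32$ in absolute value, so $h_g$ takes values in $[1/2,3/2]$. The bound $e^v\le1+v+v^2$ for $|v|\le1$ and Proposition~\ref{prop:loss} give
\begin{equation}\label{eq:drift}
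1-Ph_g\ge\lambda\{\cE(g)-\cE(f)\}-64c^2\lambda^2\{\cE(g)+\cE(f)\}
=\frac\lambda2\{\cE(g)-3\cE(f)\}.
\end{equation}

The values of $h_g$ at $2n$ triples are determined by the values of $g$ at $4n$ points. Thus Proposition~\ref{prop:product} applies to $\cH=\{h_{Qg}:g\in\cG\}$, and we work on its event. By \eqref{eq:estimator} and \eqref{eq:lip},
\[
\prod_{i=1}^nh_{Q\hat g}(Z_i)=\exp\bigl[\lambda n\{\Lhat(f)-\Lhat(Q\hat g)\}\bigr]\ge e^{-\lambda(2R+1)}\ge e^{-1}.
\]
Therefore $1-Ph_{Q\hat g}\le2\eta$. Now \eqref{eq:lip} and \eqref{eq:drift} yield
\[
\cE(\hat g)\le\cE(Q\hat g)+\frac{2R}n\le3\cE(f)+\frac{4\eta}{\lambda}+\frac{2R}{n}\le3\cE(f)+514c^2\eta.
\]
The exponential is $c$-Lipschitz on $[-R,R]$, so by Proposition~\ref{prop:loss},
\[
\|\hat p-p_0\|_2^2\le c^2\|\hat g-g_0\|_2^2\le8c^3\cE(\hat g)\le6c^4\|f-g_0\|_2^2+4112\,c^5\eta.
\]
Replacing $\|f-g_0\|_2^2$ by the infimum costs at most $6c^4/n\le6c^5\eta$.
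\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

The first bound follows from the Cauchy--Schwarz inequality. For the second, fix $x$ and use $\log v\le v-1$ twice:
\[
\int p_0\log\frac{p_0}{\hat p}\,dy+\log\int\hat p\,dy
\le\int\Bigl(\frac{p_0^2}{\hat p}-2p_0+\hat p\Bigr)dy
=\int\frac{(\hat p-p_0)^2}{\hat p}\,dy.
\]
Then use $\hat p\ge1/c_2$ and integrate over $x$. \qed

\subsection{Proof of Proposition~\ref{prop:loss}}\label{sec:loss}

We have $P\ell_g=\iint F(p_0,g)\,dy\,d\mu_{0,x}$ with $F(u,v)=(1+u)\log(1+e^v)-uv$. The derivative $\partial_vF$ vanishes at $v=\log u$. For $u,e^v\in[1/c,c]$,
\[
\partial_v^2F(u,v)=\frac{1+u}{2+e^v+e^{-v}}\in\Bigl[\frac1{4c},\frac c2\Bigr].
\]
Taylor's formula around $g_0$ gives the bounds on $\cE(g)$. By \eqref{eq:lip} and $p_0\le c$,
\[
P(\ell_g-\ell_f)^2\le2(c+1)\|g-f\|_2^2\le8c\bigl(\|g-g_0\|_2^2+\|f-g_0\|_2^2\bigr),
\]
and the lower bound on $\cE$ gives the last claim. \qed

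\subsection{Proof of Proposition~\ref{prop:product}}\label{sec:product}

Let $Z_1',\dots,Z_n'$ be an independent copy of the sample, and let $\varepsilon_1,\dots,\varepsilon_n$ be i.i.d.\ uniform signs, independent of both samples. By independence, the product in \eqref{eq:product} is the mean of $\prod_i\{1+h(Z_i)-h(Z_i')\}$ over the copy. Swapping $Z_i$ and $Z_i'$ preserves the joint law, so
\begin{align*}
\E\sup_{h\in\cH}\prod_{i=1}^n\{1+h(Z_i)-Ph\}
&\le\E\sup_{h\in\cH}\prod_{i=1}^n\{1+h(Z_i)-h(Z_i')\}\\
&=\E\sup_{h\in\cH}\prod_{i=1}^n\bigl[1+\varepsilon_i\{h(Z_i)-h(Z_i')\}\bigr].
\end{align*}
Given the two samples, the last supremum is over at most $K$ products. Each is nonnegative and has mean exactly one over the signs. Bounding their maximum by their sum proves \eqref{eq:product}.

By Markov's inequality, with probability at least $1-e^{-t}$ the supremum in \eqref{eq:product} is at most $Ke^t$. On this event, take $h$ with $\prod_ih(Z_i)\ge e^{-1}$ and put $\gamma=1-Ph\le1/2$. We may assume $\gamma>0$. Since $h\le3/2$, and $\log(1+v)\ge3v/4$ on $[0,1/3]$, we have $h+\gamma\ge h(1+2\gamma/3)\ge he^{\gamma/2}$. Hence
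\[
Ke^t\ge\prod_{i=1}^n\{h(Z_i)+\gamma\}\ge e^{n\gamma/2-1},
\]
which is $\gamma\le2\eta$. \qed

\end{document}
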